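\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\title{Low-Rank Approximation of All Powers of an Operator\\ via Geometric Means of Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated SVD is the best low-rank model for one step of a linear dynamical system. Over many steps it can fail completely: a stable matrix may have only unstable truncations. We ask which rank suffices to approximate all powers of an operator at once. Let $g$ be the geometric mean of the $m+1$ largest singular values of a matrix or Hilbert space operator $A$. We prove that there is an orthogonal projector $P$ of rank at most $2m$ such that
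\[
\norm{f(A)-f(AP)}\le 2\max_{|z|\le g}|f(z)|\qquad\text{for every polynomial } f .
\]
Nothing is assumed about the stability of $A$, its spectral gaps or the conditioning of its eigenvalues. The rank $2m$, the radius $g$ and the constant $2$ are all optimal. With $\ell$ further directions, the error in the $t$-th power is at most $\sqrt t\,\sigma_{\ell+1}g^{t-1}$. Outside the disc of radius $g$ this locates the $\eps$-pseudospectra with an error of order $\eps^2$ in the level, and it determines the Kreiss constant with an absolute error independent of the distance to instability. We also give an explicit approximation whose decay rate is within a factor $2$ of the best one for every matrix and every rank, and a continuous time theorem for Galerkin models.
\end{abstract}

\section{Introduction}

A matrix that describes a dynamical system is used through its powers and its resolvent. For nonnormal matrices these are far more sensitive to perturbations than the matrix itself, which is the subject of pseudospectral theory \cite{TE}. Kosti\'c, Cvetkovi\'c and Cvetkovi\'c \cite{KCC} recently proposed to make pseudospectral computations scalable by replacing $A$ with a low-rank approximation $B$. They reduce the resolvent norm of a rank $k$ matrix to an eigenvalue problem of order $2k$, and take for $B$ a truncated or randomized SVD. This paper is about the choice of $B$.

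\smallskip
\noindent\textbf{The perturbation barrier.}
The guarantees in \cite{KCC} use only the size of $A-B$. For the rank $k$ truncated SVD, the pseudospectral inclusions shift the level $\eps$ by $\sigma_{k+1}$ \cite[Theorem 2]{KCC}, so they do not resolve smaller levels. The bound for the Kreiss constant needs $\sigma_{k+1}$ to be below the distance to instability \cite[Lemma 3]{KCC}. That distance is very small for slowly mixing or strongly nonnormal systems. Such restrictions cannot be dropped for the SVD: Example~\ref{ex:svd} gives a stable matrix of any order $d\ge3$ whose truncations of ranks $1,\dots,d-1$ are all unstable.

\smallskip
\noindent\textbf{Reduced models.}
Balanced truncation \cite{Moore,Glover} preserves stability, and has been applied to the full state of nonnormal systems \cite{FI}. Its error bound is twice the sum of the distinct discarded Hankel singular values. These depend on the whole dynamics. For the full state in discrete time each of them is at least one, so the bound generically grows with the dimension. Krylov approximations of low-rank updates of matrix functions \cite{BKS} have errors governed by polynomial approximation on a set containing the numerical range, so their rank depends on the function. Pal and Yakubovich \cite{PY} proved that the pseudospectra of every Hilbert space operator are limits of those of matrices, with additive error and without a rate. For orthogonal projections, Carden and Embree \cite{CE} and Embree \cite{Embree} bound the \emph{number} of spurious unstable modes in terms of the geometric means
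\[
g_j(A)=\big(\sigma_1(A)\cdots\sigma_j(A)\big)^{1/j}.
\]
Products of singular values also control resolvents in Nevanlinna's theory \cite{Nev}.

\smallskip
\noindent\textbf{The question.}
The Eckart--Young theorem tells us from the singular values alone how well one step of the dynamics can be approximated at a given rank. \textit{Is there such a theorem for all steps at once? That is, do the singular values of $A$ determine a rank at which a single $B$ has $A^t-B^t$ small for every $t$?} To our knowledge this question has not been considered. It asks a lot of $B$, which must reproduce every slowly decaying or growing mode of $A$ exactly, and every large transient to small absolute error.

\smallskip
\noindent\textbf{Contributions.}
The answer is yes.
(i) \underline{\textit{All functions at once:}} rank $2m$ suffices to approximate $f(A)$, for every polynomial $f$, within twice the maximum of $|f|$ on the disc of radius $g_{m+1}(A)$ (Theorem~\ref{thm:main}). This disc may be much smaller than the spectrum.
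(ii) \underline{\textit{Optimality:}} neither the constant nor the radius can be lowered, and at rank $2m-1$ no bound in terms of $g_{m+1}(A)$ exists (Proposition~\ref{prop:sharp}).
(iii) \underline{\textit{Pseudospectra at small levels:}} outside the disc, both restrictions described above disappear (Corollaries~\ref{cor:ps} and~\ref{cor:kreiss}).
(iv) \underline{\textit{An explicit approximation:}} a weighted SVD is optimal within a factor $2$ for every matrix and rank (Theorem~\ref{thm:explicit}).
(v) \underline{\textit{Continuous time:}} a Galerkin model of order at most $2m$ approximates $e^{tA}$ for all $t\ge0$, with an arithmetic mean in place of the geometric one (Theorem~\ref{thm:cont}).

\smallskip
\noindent\textbf{Organization.}
Section~2 states the problem and the classical facts we use. Section~3 proves the main theorem and its optimality. Section~4 treats pseudospectral quantities and the explicit approximation, and Section~5 treats continuous time. Section~6 lists what remains open.

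\section{The problem and preliminaries}

Let $A$ be a bounded operator on a separable complex Hilbert space $\Hc$, for instance a matrix in $\C^{d,d}$, and let $\norm{\cdot}$ be the operator norm. Singular values are defined by
\[
\sigma_j(A)=\inf\{\norm{A-B}:\rank B<j\},\qquad j\ge1 .
\]
Both $\sigma_j(A)$ and $g_j(A)$ are nonincreasing in $j$. The analogue of $\sigma_{k+1}(A)$ for the dynamics $x_t=A^tx_0$ is the best decay rate of the error at rank $k$,
\begin{equation}\label{eq:beta}
\beta_k(A):=\inf_{\rank B\le k}\ \sup_{t\ge1}\norm{A^t-B^t}^{1/t}.
\end{equation}
Clearly $\sigma_{k+1}(A)\le\beta_k(A)\le\sigma_1(A)$, and the lower bound is attained for normal matrices. We want upper bounds that hold without normality.

\paragraph{Pseudospectra and transient dynamics.}
We write $\Lambda(A)$ for the spectrum, $R_A(z)=(zI-A)^{-1}$ for the resolvent, and
$\Lambda_\eps(A)=\{z:\norm{R_A(z)}\ge1/\eps\}$, where $\norm{R_A(z)}=\infty$ on $\Lambda(A)$. We call $A$ \emph{stable} if $\Lambda(A)$ lies in the open unit disc. For stable $A$, the distance to instability, the Kreiss constant, and the peak and cumulative transients are
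\begin{align*}
\delta(A)&=\min_{|z|=1}\norm{R_A(z)}^{-1}, &
\kappa(A)&=\sup_{|z|>1}(|z|-1)\norm{R_A(z)},\\
p(A)&=\sup_{t\ge0}\norm{A^t}, &
s(A)&=\sum_{t\ge0}\norm{A^t}.
\end{align*}

\paragraph{Classical tools.}
The symbol $\preceq$ denotes the order of self-adjoint operators, and $P^\perp=I-P$. Besides Brouwer's fixed point theorem, we use the following facts.
\begin{itemize}
\item[(F1)] Multiplication by contractions does not increase singular values. If $\rank N\le q$, then $\sigma_{j+q}(M+N)\le\sigma_j(M)$. For matrices, $g_q(MN)\le g_q(M)g_q(N)$ \cite[Section 3.3]{HJ}.
\item[(F2)] If $MM^*\preceq NN^*$, then $M=NC$ for a contraction $C$ (Douglas \cite{Douglas}).
\item[(F3)] If $\norm T\le1$, then $\norm{f(T)}\le\max_{|z|\le1}|f(z)|$ for every polynomial $f$ (von Neumann \cite{vN}).
\end{itemize}

\section{Low-rank approximation of all functions of an operator}

The truncated SVD has the form $AP$, where $P$ projects onto the leading right singular vectors. Our main result keeps this form and changes the subspace.

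\begin{theorem}\label{thm:main}
Let $A$ be a bounded operator on $\Hc$, let $m,\ell\ge0$ be integers, and put
\[
g=g_{m+1}(A),\qquad \eta=\min\{\sigma_{\ell+1}(A),\,g\}.
\]
There is a subspace $\Sc$ of dimension at most $2m+\ell$ with the following property. If $P$ is any orthogonal projector whose range contains $\Sc$, then $B=AP$ satisfies
\begin{align}
\norm{f(A)-f(B)}&\le 2\max_{|z|\le g}|f(z)| &&\text{for every polynomial }f,\label{eq:vn}\\
\norm{A^t-B^t}&\le \sqrt t\,\eta\,g^{t-1} &&\text{for every integer }t\ge1.\label{eq:pow}
\end{align}
Inequality \eqref{eq:vn} also holds for the compression $B=PAP$.
\end{theorem}

For $m=0$ we have $g=\norm A$, and \eqref{eq:vn} is immediate from (F3). The theorem says that $2m$ well chosen directions replace $\norm A$ by $g_{m+1}(A)$. Since the maximum of $t^{1/(2t)}$ over the positive integers is $3^{1/6}$, the case $\ell=0$ of \eqref{eq:pow} gives
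\begin{equation}\label{eq:betabound}
\beta_{2m}(A)\le 3^{1/6}\,g_{m+1}(A).
\end{equation}

The proof has two parts. The first, which is the main new step, produces a quadratic Lyapunov function that differs from the squared norm in only $m$ directions. For a stable matrix with $\sigma_1\cdots\sigma_{m+1}<1$, its proof shows that the similarity to a contraction in Rota's theorem \cite{Rota} can be taken to be the identity plus a matrix of rank at most $m$.

\begin{lemma}\label{lem:lyap}
With $A$, $m$, $\ell$ and $g$ as in Theorem~\ref{thm:main}, there are operators $0\preceq Z\preceq Y\preceq I$ such that
\begin{align}
\rank(I-Y)&\le m, & AYA^*&\preceq g^2\,Y,\label{eq:Y}\\
\rank(I-Z)&\le m+\ell, & AZA^*&\preceq\sigma_{\ell+1}(A)^2\,Y.\label{eq:Z}
\end{align}
\end{lemma}

\begin{proof}
We first treat a matrix $A$, with $g$ in \eqref{eq:Y} replaced by an arbitrary $r>g$. By scaling we may take $r=1$, so that $g_{m+1}(A)<1$. In a suitable orthonormal basis,
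\[
A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},
\]
where $A_1$ is stable, and $A_2$ has order $u$ and only eigenvalues of modulus at least one. Either block may be absent.

\emph{A fixed point.} The matrix $Q_0=\sum_{t\ge0}(A_1^*)^tA_1^t$ satisfies $Q_0=I+A_1^*Q_0A_1$. Let $\varphi(x)=\max\{1,x\}$. On the compact convex set $\{Q:I\preceq Q\preceq Q_0\}$, consider the continuous map $Q\mapsto\varphi(A_1^*QA_1)$. Since $1\le\varphi(x)\le1+x$ for $x\ge0$,
\[
I\preceq\varphi(A_1^*QA_1)\preceq I+A_1^*QA_1\preceq Q_0 .
\]
By Brouwer's theorem there is $Q\succeq I$ with
\begin{equation}\label{eq:fix}
Q=\varphi(M),\qquad M:=A_1^*QA_1 .
\end{equation}

\emph{Counting directions.} Let $q$ be the number of eigenvalues of $M$ that exceed one. By \eqref{eq:fix}, $\rank(Q-I)=q$, and the $q$ largest eigenvalues of $Q$ and $M$ coincide. If $q\ge1$, (F1) therefore gives
\[
g_q(Q^{1/2})=g_q(Q^{1/2}A_1)\le g_q(Q^{1/2})\,g_q(A_1),
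\]
so $g_q(A_1)\ge1$. Let the columns of $U$ and $V$ be the $q$ leading left and right singular vectors of $A_1$. The matrix $(U\oplus I_u)^*A(V\oplus I_u)$ is block triangular of order $q+u$. Its determinant has modulus $\sigma_1(A_1)\cdots\sigma_q(A_1)\,|\det A_2|\ge1$. By (F1), either $q+u=0$ or $g_{q+u}(A)\ge1$. As $g_{m+1}(A)<1$, in both cases
\[
q+u\le m .
\]

\emph{The operator $Y$.} Put $Y=Q^{-1}\oplus0$. Then $0\preceq Y\preceq I$ and $\rank(I-Y)=q+u\le m$. From $M\preceq\varphi(M)=Q$ we get $\norm{Q^{1/2}A_1Q^{-1/2}}\le1$, which is equivalent to $A_1Q^{-1}A_1^*\preceq Q^{-1}$. Hence $AYA^*=A_1Q^{-1}A_1^*\oplus0\preceq Y$.

\emph{The operator $Z$.} Order an orthonormal eigenbasis of $M$ by decreasing eigenvalues. Let $Z_1$ be the orthogonal projector onto the span of the vectors after the first $q+\ell$, with $Z_1=0$ if there are none, and put $Z=Z_1\oplus0$. Then $\rank(I-Z)\le m+\ell$. Also $Z\preceq Y$, because $Q$ is the identity on $\ran Z_1$. The matrix $M-A_1^*A_1=A_1^*(Q-I)A_1$ has rank at most $q$, so by (F1)
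\[
\norm{Q^{1/2}A_1Z_1}^2=\sigma_{q+\ell+1}(M)\le\sigma_{\ell+1}(A_1)^2\le\sigma_{\ell+1}(A)^2 .
\]
Thus $A_1Z_1A_1^*\preceq\sigma_{\ell+1}(A)^2Q^{-1}$, which is \eqref{eq:Z}.

\emph{The general case.} Let $E_n$ be orthogonal projectors of finite rank that increase strongly to $I$, with $E_n=I$ in finite dimension. The singular values of $A_n=E_nAE_n$ do not exceed those of $A$. Apply what we proved to $A_n$ on $\ran E_n$, with $r=g+1/n$, and extend the resulting $Y_n$ and $Z_n$ by the identity on $\ker E_n$. They satisfy the order and rank conditions of the lemma, and
\[
A_nY_nA_n^*\preceq(g+1/n)^2Y_n,\qquad A_nZ_nA_n^*\preceq\sigma_{\ell+1}(A)^2Y_n .
\]
Along a subsequence, $Y_n\to Y$ and $Z_n\to Z$ in the weak operator topology. Order relations pass to the limit. So do upper bounds on ranks, since they express the vanishing of minors. Finally, $A_n^*x\to A^*x$ in norm for every $x$, so $\langle Y_nA_n^*x,A_n^*x\rangle\to\langle YA^*x,A^*x\rangle$, and likewise for $Z_n$. This proves \eqref{eq:Y} and \eqref{eq:Z}.
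\end{proof}

The second part represents the approximation error through a single contraction. It measures the difference of two trajectories in one quadratic form and their sum in another. This device comes from the error analysis of balanced truncation \cite{BDG,SR}.

\begin{lemma}\label{lem:dil}
Let $r>0$, and let $0\preceq X,Y\preceq I$ satisfy $A^*XA\preceq r^2X$ and $AYA^*\preceq r^2Y$. Let $P$ be an orthogonal projector with $XP^\perp=YP^\perp=P^\perp$. For $B=AP$, and also for $B=PAP$, there is a contraction $T$ on $\Hc\oplus\Hc$ such that
\begin{equation}\label{eq:dil}
f(A)-f(B)=2\begin{bmatrix}Y^{1/2}&0\end{bmatrix}f(rT)\begin{bmatrix}0\\X^{1/2}\end{bmatrix}
\end{equation}
for every polynomial $f$. In particular, $\norm{f(A)-f(B)}\le2\max_{|z|\le r}|f(z)|$.
\end{lemma}

\begin{proof}
By scaling, take $r=1$. By (F2) there are contractions $C_1,C_2$ with
\[
AY^{1/2}=Y^{1/2}C_1,\qquad X^{1/2}A=C_2X^{1/2}.
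\]
Put $C=C_1\oplus C_2$. Say that $(\xi,\zeta)\in\Hc\oplus\Hc$ \emph{represents} the pair $(a,b)$ if
\[
Y^{1/2}\xi=a-b,\qquad \zeta=X^{1/2}(a+b).
\]
In that case $C(\xi,\zeta)$ represents $(Aa,Ab)$.

Let $J$ be the orthogonal projector onto $\{(\xi,\zeta):P^\perp\xi=P^\perp\zeta\}$, that is,
\[
J(\xi,\zeta)=(\xi+w,\ \zeta-w),\qquad w=\tfrac12P^\perp(\zeta-\xi).
\]
The self-adjoint operators $X^{1/2}$ and $Y^{1/2}$ are the identity on $\ran P^\perp$, so $P^\perp X^{1/2}=P^\perp Y^{1/2}=P^\perp$. If $(\xi,\zeta)$ represents $(a,b)$, it follows that $P^\perp\xi=P^\perp(a-b)$ and $P^\perp\zeta=P^\perp(a+b)$. Hence $w=P^\perp b$, and
\[
Y^{1/2}(\xi+w)=a-Pb,\qquad \zeta-w=X^{1/2}(a+Pb).
\]
Thus $J(\xi,\zeta)$ represents $(a,Pb)$.

Take $T=CJ$ if $B=AP$, and $T=JCJ$ if $B=PAP$. The vector $(0,2X^{1/2}x)$ represents $(x,x)$. By induction, its image under $T^t$ represents $(A^tx,B^tx)$. This proves \eqref{eq:dil} for $f(z)=z^t$, $t\ge0$, and by linearity for all polynomials. The norm bound follows from (F3).
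\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g=0$, then $\rank A\le m$, and $\Sc=\ran A+\ran A^*$ gives $AP=PAP=A$. Let $g>0$. Take $Y$ and $Z$ from Lemma~\ref{lem:lyap}. The same lemma for $A^*$ gives $0\preceq X\preceq I$ with $\rank(I-X)\le m$ and $A^*XA\preceq g^2X$. Define
\[
\Sc=\ran(I-X)+\ran(I-Z),
\]
so that $\dim\Sc\le2m+\ell$. If $\ran P\supseteq\Sc$, then $X$ and $Z$ are the identity on $\ran P^\perp$. So is $Y$, because $Z\preceq Y\preceq I$. Lemma~\ref{lem:dil} now gives \eqref{eq:vn} for both choices of $B$.

To prove \eqref{eq:pow}, note that $P^\perp\preceq Z\preceq Y$ implies $AP^\perp A^*\preceq\eta^2Y$. Iterating \eqref{eq:Y} and using $Y\preceq I$, we obtain
\begin{equation}\label{eq:a}
\norm{A^{i+1}P^\perp}\le\eta\,g^i,\qquad i\ge0 .
\end{equation}
Next, let $b_j=B^jx$ with $B=AP$. Since $XP^\perp=P^\perp$,
\[
\norm{X^{1/2}b_{j+1}}^2\le g^2\norm{X^{1/2}Pb_j}^2=g^2\big(\norm{X^{1/2}b_j}^2-\norm{P^\perp b_j}^2\big).
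\]
Dividing by $g^{2j+2}$ and summing gives
\begin{equation}\label{eq:b}
\sum_{j\ge0}g^{-2j}\norm{P^\perp b_j}^2\le\norm x^2 .
\end{equation}
Finally,
\[
(A^t-B^t)x=\sum_{j=0}^{t-1}A^{t-1-j}(A-B)b_j=\sum_{j=0}^{t-1}A^{t-j}P^\perp b_j ,
\]
and \eqref{eq:pow} follows from \eqref{eq:a}, \eqref{eq:b} and the Cauchy--Schwarz inequality.
\end{proof}

The factor two in the rank arose because we treated $A$ and $A^*$ separately. It is nevertheless necessary, even if $B$ is allowed to be an arbitrary matrix.

\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:main} with $\ell=0$ is optimal in the following respects.
\begin{itemize}
\item[(a)] For every $m\ge1$ and $L\ge1$ there is a matrix $A$ with $g_{m+1}(A)=1$ such that every $B$ of rank at most $2m-1$ satisfies
\[
\max_{1\le t\le2m+1}\norm{A^t-B^t}\ge\frac{L}{m+1}.
\]
Hence at rank $2m-1$, inequality \eqref{eq:vn} fails even if its constant and its radius are multiplied by arbitrary factors depending on $m$.
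\item[(b)] At rank $2m$, the constant $2$ in \eqref{eq:vn} cannot be lowered. The radius cannot be replaced by $cg$ with $c<1$, whatever the constant.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $Ae_j=w_je_{j+1}$ on $\C^{2m}$, with indices modulo $2m$, where $w_0=L^m$ and all other weights equal $1/L$. The singular values are the weights, so $g_{m+1}(A)=1$. Consider the block Hankel matrix
\[
H(A)=[A^{i+j+1}]_{i,j=0}^m=\mathcal O A\,\mathcal C,
\]
where $\mathcal O$ and $\mathcal C$ are the block column and the block row formed by $I,A,\dots,A^m$. The matrices $Q=\mathcal O^*\mathcal O$ and $W=\mathcal C\mathcal C^*$ are diagonal. The nonzero singular values of $H(A)$ are those of $Q^{1/2}AW^{1/2}$, namely the $2m$ numbers $h_j=Q_{j+1,j+1}^{1/2}\,w_j\,W_{jj}^{1/2}$. Keeping one term in each of the sums that define $Q$ and $W$, we get
\[
h_j\ge w_{j-a}\cdots w_j\cdots w_{j+b}\qquad\text{for all }0\le a,b\le m .
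\]
For $|j|\le m-1$, the product over the indices between $0$ and $j$ gives $h_j\ge L^{m-|j|}\ge L$. For $j=m$, the product $w_0w_1\cdots w_{2m}$ gives $h_m\ge L^{2m-(2m-1)}=L$. Thus $\sigma_{2m}(H(A))\ge L$. Since $\rank H(B)\le\rank B<2m$,
\[
L\le\norm{H(A)-H(B)}\le(m+1)\max_{1\le t\le2m+1}\norm{A^t-B^t}.
\]

(b) Let $A$ be the identity of order $2m+1$, so $g=1$. Any $B$ of rank at most $2m$ has a nontrivial kernel, whence $\norm{f(A)-f(B)}\ge|f(1)-f(0)|$. For the first claim, approximate $(z-a)/(1-az)$ by polynomials on the closed unit disc and let $a\uparrow1$. For the second, take $f(z)=z^t$ and let $t\to\infty$.
\end{proof}

\section{Approximation of pseudospectral quantities}

We now translate \eqref{eq:pow} into statements about resolvents. The next two corollaries hold for any $B$ of finite rank and any numbers $g,\eta>0$ that satisfy \eqref{eq:pow}.

\begin{corollary}\label{cor:ps}
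The spectra of $A$ and $B$ coincide in $|z|>g$. At all other points of this region,
\begin{equation}\label{eq:res}
\norm{R_A(z)-R_B(z)}\le\frac{\eta}{(|z|-g)^2}.
\end{equation}
Consequently, if $r>g$, $\Omega=\{|z|\ge r\}$ and $\theta=\eta/(r-g)^2$, then for all $0<\eps<1/\theta$
\begin{equation}\label{eq:incl}
\Lambda_{\eps/(1+\theta\eps)}(B)\cap\Omega\ \subseteq\ \Lambda_\eps(A)\cap\Omega\ \subseteq\ \Lambda_{\eps/(1-\theta\eps)}(B).
\end{equation}
\end{corollary}

\begin{proof}
The function $E(z)=\sum_{t\ge1}(A^t-B^t)z^{-t-1}$ is analytic in $|z|>g$, and
\[
\norm{E(z)}\le\sum_{t\ge1}t\,\eta\,g^{t-1}|z|^{-t-1}=\frac{\eta}{(|z|-g)^2}.
\]
For large $|z|$, the operator $R_B(z)+E(z)$ is a two-sided inverse of $zI-A$. The set $\Lambda(B)$ is finite, so $\{|z|>g\}\setminus\Lambda(B)$ is connected, and the same holds on all of it by analytic continuation. Near a point of $\Lambda(B)$ in $|z|>g$, the function $R_A=R_B+E$ is unbounded, so that point belongs to $\Lambda(A)$. This proves the first two claims. The inclusions follow because the two resolvent norms differ by at most $\theta$ on $\Omega$.
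\end{proof}

The levels in \eqref{eq:incl} differ from $\eps$ by $O(\eps^2)$, compared with the fixed shift $\sigma_{k+1}$ in \cite[Theorem 2]{KCC}. One approximation therefore serves all small levels, and its relative accuracy improves as $\eps\to0$. The price is that \eqref{eq:incl} says nothing inside the disc. There the usual additive inclusions remain valid, since $\norm{A-B}\le\eta$.

\begin{corollary}\label{cor:kreiss}
If $g<1$, then $B$ is stable if and only if $A$ is stable. In that case
\begin{align*}
\Big|\frac1{\delta(A)}-\frac1{\delta(B)}\Big|&\le\frac{\eta}{(1-g)^2}, &
|\kappa(A)-\kappa(B)|&\le\frac{\eta}{4(1-g)},\\
|p(A)-p(B)|&\le\frac{\eta}{\sqrt{1-g^2}}, &
|s(A)-s(B)|&\le\sum_{t\ge1}\norm{A^t-B^t}\le\frac{\eta}{(1-g)^2}.
\end{align*}
\end{corollary}

\begin{proof}
The equivalence and the first line follow from Corollary~\ref{cor:ps} and the identity $\sup_{r>1}(r-1)/(r-g)^2=1/(4(1-g))$. The second line follows from \eqref{eq:pow}, since $tg^{2(t-1)}\le\sum_{j<t}g^{2j}\le1/(1-g^2)$ and $\sum_t\sqrt t\,g^{t-1}\le(1-g)^{-2}$.
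\end{proof}

In particular, the rank needed to obtain the Kreiss constant within a given tolerance is bounded in terms of the singular values alone, however close $A$ is to instability.

\medskip
The subspace in Theorem~\ref{thm:main} comes from a fixed point argument, and for a particular matrix a smaller rank may suffice. We next give an explicit approximation that is nearly optimal for every matrix. It is a variant of balanced truncation \cite{Moore}, and the comparison with the optimum uses the standard Hankel rank argument \cite{Glover}.

Let $A\in\C^{d,d}$, $0\le k<\rank A$ and $r>0$. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus less than $r$, and put $u=\rank(I-\Pi)$. If $u>k$, set $\eta_r=\infty$. Otherwise factor $\Pi=FG$ with $GF=I_{d-u}$, put $A_1=GAF$, and let $Q$ and $W$ be the positive definite solutions of the Stein equations
\[
Q=F^*F+r^{-2}A_1^*QA_1,\qquad W=GG^*+r^{-2}A_1WA_1^* .
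\]
With $M=Q^{1/2}A_1W^{1/2}$, and $[\![M]\!]_j$ its truncated SVD of rank $j$, define
\[
B_r=A(I-\Pi)+FQ^{-1/2}[\![M]\!]_{k-u}W^{-1/2}G,\qquad \eta_r=\sigma_{k-u+1}(M).
\]

\begin{theorem}\label{thm:explicit}
Let $\beta=\beta_k(A)$ be the optimal rate \eqref{eq:beta}.
\begin{itemize}
\item[(a)] If $\eta_r<\infty$, then $\rank B_r\le k$ and $\norm{A^t-B_r^t}\le\sqrt t\,\eta_r\,r^{t-1}$ for all $t\ge1$.
\item[(b)] If $r>\beta$, then $\eta_r\le\beta/(1-\beta^2/r^2)$.
\item[(c)] If $\eta_r\le r$, and $\eta_{r'}>r'$ for some $r'\ge r/1.02$, then $\norm{A^t-B_r^t}\le(2\beta)^t$ for all $t\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
In (a) and (b) we scale so that $r=1$.

(a) The rank bound is clear. Write $[\![M]\!]_{k-u}=MP$ with an orthogonal projector $P$, and put $B_1=A_1W^{1/2}PW^{-1/2}$. Then $A^t-B_r^t=F(A_1^t-B_1^t)G$. By the Stein equations, the matrices $C=W^{-1/2}A_1W^{1/2}$, $W^{-1/2}G$ and $FA_1^iQ^{-1/2}$, $i\ge0$, are contractions. Put $y_j=(CP)^jW^{-1/2}Gx$. Telescoping gives
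\[
(A^t-B_r^t)x=\sum_{j=0}^{t-1}FA_1^{t-1-j}Q^{-1/2}\,MP^\perp y_j .
\]
Here $\norm{MP^\perp}=\eta_r$. Also $\norm{y_{j+1}}^2\le\norm{y_j}^2-\norm{P^\perp y_j}^2$, so $\sum_j\norm{P^\perp y_j}^2\le\norm x^2$. The Cauchy--Schwarz inequality proves (a).

(b) Let $\beta<\gamma<1$, and choose $B$ of rank at most $k$ with $\norm{A^t-B^t}\le\gamma^t$ for all $t\ge1$. Then $R_A-R_B$ extends analytically to $|z|>\gamma$, so the two resolvents have the same principal parts there. Hence $I-\Pi$ is also the spectral projector of $B$ for the eigenvalues of modulus at least one, and $B(I-\Pi)=A(I-\Pi)$. It follows that $u\le k$, that $\rank(B\Pi)\le k-u$, and that $(A^t-B^t)\Pi=A^t-B^t$.

The infinite block Hankel matrix $H=[A^{i+j+1}\Pi]_{i,j\ge0}$ factors as $\mathcal OA_1\mathcal C$, with the block column $\mathcal O=[FA_1^i]_i$ and the block row $\mathcal C=[A_1^jG]_j$. As $\mathcal O^*\mathcal O=Q$ and $\mathcal C\mathcal C^*=W$, its nonzero singular values are those of $M$. The matrix $H'=[B^{i+j+1}\Pi]_{i,j\ge0}$ has rank at most $k-u$. Therefore
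\[
\eta_r\le\norm{H-H'}\le\big\|[\gamma^{i+j+1}]_{i,j\ge0}\big\|=\frac{\gamma}{1-\gamma^2}.
\]
Let $\gamma\downarrow\beta$.

(c) Let $\phi=(1+\sqrt5)/2$. By (b), $r'\ge\phi\beta$ would imply $\eta_{r'}\le r'$. Hence $r\le1.02\,\phi\beta$, and (a) gives $\norm{A^t-B_r^t}^{1/t}\le3^{1/6}r\le1.02\cdot3^{1/6}\phi\,\beta<2\beta$.
\end{proof}

The test $\eta_r\le r$ fails at $r=\sigma_{k+1}/2$ by (a), and succeeds at $r=2\sigma_1$ by (b). Bisection therefore finds a pair $r,r'$ as in (c), with no need for monotonicity. Each test costs $O(d^3)$ operations with dense methods. This cost is paid once, after which the reduced eigenvalue problem of \cite{KCC} applies at every grid point. By (a), Corollaries~\ref{cor:ps} and~\ref{cor:kreiss} hold for $B_r$ with the computed values $(r,\eta_r)$ in place of $(g,\eta)$.

We end the section with two examples.

\begin{example}\label{ex:svd}
For $d\ge3$ consider the stable matrix
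\[
A=A_0\oplus0.08\,I_{d-2},\qquad A_0=\begin{bmatrix}0.99&1\\0&0.1\end{bmatrix}.
\]
We have $1.4<\sigma_1(A_0)<1.42$ and $\sigma_2(A_0)=0.099/\sigma_1(A_0)<0.071$. Every truncated SVD of $A$ of rank $1\le k<d$ thus has the rank one truncation of $A_0$ as a direct summand. The nonzero eigenvalue of this summand is its trace, which is at least $1.09-0.071>1$. So all these truncations are unstable. On the other hand $g_2(A)<0.34$, and Theorem~\ref{thm:main} guarantees a stable $B$ of rank at most two with $\norm{A^t-B^t}\le2\cdot0.34^t$. Here $A_0\oplus0$ is such a matrix.
\end{example}

\begin{example}
Let $A$ be a Hilbert--Schmidt operator with Hilbert--Schmidt norm $S$. An instance is a Hilbert--Schmidt transfer operator of a Markov process, acting on $L^2$ of the invariant measure or on a reproducing kernel Hilbert space, as in \cite[Section 5]{KCC}. The inequality of arithmetic and geometric means gives $\sigma_j\le g_j\le S/\sqrt j$. For a tolerance $\tau>0$, take $m=\lfloor4S^2\rfloor$ and $\ell=\lfloor16S^2/\tau^2\rfloor$. Then $g\le1/2$ and $\eta\le\tau/4$, so \eqref{eq:pow} gives an operator $B$ with
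\[
\rank B\le8S^2+16S^2/\tau^2,\qquad \sum_{t\ge1}\norm{A^t-B^t}\le\tau .
\]
The rank needed for a given total forecasting error is thus bounded independently of the mixing time. This concerns approximation of a known operator, and we make no claim about estimation from data.
\end{example}

\section{Continuous time dynamics}

For $\dot x=Ax$, the natural reduced model is the Galerkin matrix $\hat A=V^*AV$, where $V$ has orthonormal columns. Its propagator $Ve^{t\hat A}V^*$ has low rank. The disc now becomes a half-plane, and the geometric mean becomes an arithmetic mean.

\begin{theorem}\label{thm:cont}
Let $A\in\C^{d,d}$, let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $(A+A^*)/2$, and for $0\le m<d$ put
\[
\omega=\frac{\mu_1+\dots+\mu_{m+1}}{m+1}.
\]
There is a subspace $\Sc$ of dimension at most $2m$ such that, whenever $V^*V=I$ and $\ran V\supseteq\Sc$,
\begin{equation}\label{eq:cont}
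\norm{e^{tA}-Ve^{t\hat A}V^*}\le2e^{\omega t}\qquad\text{for all }t\ge0 .
\end{equation}
Moreover, $A$ and $\hat A$ have the same eigenvalues in $\re z>\omega$, and at all other points of this half-plane
\[
\big|\,\norm{R_A(z)}-\norm{R_{\hat A}(z)}\,\big|\le\frac{2}{\re z-\omega}.
\]
\end{theorem}

\begin{proof}
As $h\downarrow0$ we have $\sigma_j(I+hA)=1+h\mu_j+O(h^2)$, and hence $g_{m+1}(I+hA)^2=1+2h\omega+O(h^2)$. Lemma~\ref{lem:lyap} for $I+hA$ gives $0\preceq Y_h\preceq I$ with $\rank(I-Y_h)\le m$. Subtracting $Y_h$ in \eqref{eq:Y} and dividing by $h$, we find
\[
AY_h+Y_hA^*\preceq2\omega Y_h+O(h)\,I .
\]
A limit point $Y$ satisfies $0\preceq Y\preceq I$, $\rank(I-Y)\le m$ and $AY+YA^*\preceq2\omega Y$. The same argument for $A^*$ gives $X$ with $A^*X+XA\preceq2\omega X$ and the same order and rank bounds. Differentiating $e^{-2\omega h}e^{hA}Ye^{hA^*}$, and the corresponding expression for $X$, shows that
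\[
e^{hA}Ye^{hA^*}\preceq e^{2\omega h}Y,\qquad e^{hA^*}Xe^{hA}\preceq e^{2\omega h}X\qquad(h\ge0).
\]
Put $\Sc=\ran(I-X)+\ran(I-Y)$ and $P=VV^*$. Apply Lemma~\ref{lem:dil} to $e^{tA/n}$, with $r=e^{\omega t/n}$ and $f(z)=z^n$. It gives
\[
\norm{e^{tA}-V(V^*e^{tA/n}V)^nV^*}\le2e^{\omega t}.
\]
Since $V^*e^{tA/n}V=I+(t/n)\hat A+O(n^{-2})$, letting $n\to\infty$ proves \eqref{eq:cont}.

The Laplace transform of $e^{tA}-Ve^{t\hat A}V^*$ is therefore analytic in $\re z>\omega$, with norm at most $2/(\re z-\omega)$. It equals the rational function $R_A(z)-VR_{\hat A}(z)V^*$ for large $\re z$, and hence throughout the half-plane. The remaining claims follow.
\end{proof}

Suppose that the spectrum of $A$ lies in the open left half-plane, and let $m$ be the smallest index with $\omega<0$. Embree \cite[Corollary 1]{Embree} showed that no Galerkin model has more than $m$ unstable modes. By Theorem~\ref{thm:cont}, adding one fixed set of at most $2m$ vectors to any trial space removes all of them. The enlarged model then reproduces both $\sup_t\norm{e^{tA}}$ and the continuous time Kreiss constant $\sup_{\re z>0}\re z\,\norm{R_A(z)}$ within an additive error of $2$. The index $m$ does not depend on the skew-Hermitian part of $A$. It is the same index that appears in trace estimates for the dimension of attractors \cite{Temam}.

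\section{Concluding remarks}

At rank $k$, one step of a linear system can be approximated with error $\sigma_{k+1}$. We have shown that all steps can be approximated together, with an error decaying at the rate $g_{\lfloor k/2\rfloor+1}$, and that this index cannot be increased. For polynomial decay $\sigma_j\le cj^{-\alpha}$ one has $g_j\le c\,(e/j)^{\alpha}$, so the two quantities obey bounds of the same order. The approximation keeps the spectrum outside the corresponding disc exactly, and gives the main stability quantities with errors that do not depend on the distance to instability.

Two questions remain. First, our explicit construction uses dense linear algebra, and we do not know whether a subspace as in Theorem~\ref{thm:main} can be found, to sufficient accuracy, at the cost of a randomized SVD. Second, Proposition~\ref{prop:sharp} concerns discrete time only, and we do not know whether the dimension $2m$ in Theorem~\ref{thm:cont} is optimal for every $m$.

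\begin{thebibliography}{99}\small

\bibitem{BDG} C.~L. Beck, J. Doyle, K. Glover, Model reduction of multidimensional and uncertain systems, IEEE Trans. Automat. Control 41 (1996) 1466--1477.

\bibitem{BKS} B. Beckermann, D. Kressner, M. Schweitzer, Low-rank updates of matrix functions, SIAM J. Matrix Anal. Appl. 39 (2018) 539--565.

\bibitem{CE} R. Carden, M. Embree, Ritz value localization for non-Hermitian matrices, SIAM J. Matrix Anal. Appl. 33 (2012) 1320--1338.

\bibitem{Douglas} R.~G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966) 413--415.

\bibitem{Embree} M. Embree, Unstable modes in projection-based reduced-order models: how many can there be, and what do they tell you?, Systems Control Lett. 124 (2019) 49--59; arXiv:1801.00234.

\bibitem{FI} B.~F. Farrell, P.~J. Ioannou, Accurate low-dimensional approximation of the linear dynamics of fluid flow, J. Atmos. Sci. 58 (2001) 2771--2789.

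\bibitem{Glover} K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, Internat. J. Control 39 (1984) 1115--1193.

\bibitem{HJ} R.~A. Horn, C.~R. Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.

\bibitem{KCC} V.~R. Kosti\'c, Lj. Cvetkovi\'c, D.~Lj. Cvetkovi\'c, Scalable pseudospectral analysis via low-rank approximations of dynamical systems, arXiv:2602.01721, 2026.

\bibitem{Moore} B.~C. Moore, Principal component analysis in linear systems: controllability, observability, and model reduction, IEEE Trans. Automat. Control 26 (1981) 17--32.

\bibitem{vN} J. von Neumann, Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes, Math. Nachr. 4 (1951) 258--281.

\bibitem{Nev} O. Nevanlinna, Meromorphic Functions and Linear Algebra, Fields Institute Monographs 18, American Mathematical Society, 2003.

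\bibitem{PY} A. Pal, D.~V. Yakubovich, Infinite-dimensional features of matrices and pseudospectra, J. Math. Anal. Appl. 447 (2017) 109--127; arXiv:1609.08325.

\bibitem{Rota} G.-C. Rota, On models for linear operators, Comm. Pure Appl. Math. 13 (1960) 469--472.

\bibitem{SR} H. Sandberg, A. Rantzer, Balanced truncation of linear time-varying systems, IEEE Trans. Automat. Control 49 (2004) 217--229.

\bibitem{Temam} R. Temam, Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd ed., Springer, 1997.

\bibitem{TE} L.~N. Trefethen, M. Embree, Spectra and Pseudospectra, Princeton University Press, 2005.

\end{thebibliography}

\end{document}
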